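# Memory Time Scales of Finite Kinetic Ising Networks with Distributed Synaptic Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinetic Ising Models with one transmission delay per synapse are used to infer connectivity from spike trains, and the inferred couplings are known to depend on the time-bin $dt$. Here we ask how $dt$ affects the dynamics of the model itself: for how long does a fixed, finite network remember its initial state? We study strongly connected excitatory networks with equal couplings and with delays drawn from a bounded density. The bounds hold as $dt\to0$, with probability as close to one as desired.

For balanced thresholds we obtain a dichotomy. If no neuron has more than two inputs, the memory time $\tau$ is $O(\log(1/dt))$ at every coupling. If some neuron has three or more, then at strong coupling $\tau$ lies between two stretched exponentials of $1/dt$. For large, dense random networks the lower exponent is at least $1/4-o(1)$.

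We find the exponent exactly when one neuron needs $m$ of its $k$ inputs to fire, $2\le m\le k-1$, and every other neuron relays a single input. At strong coupling $\log\tau$ is then of order $dt^{-\min(m-1,k-m)/(k-1)}$, so that majority voting gives the exponent $1/2$ for every odd $k\ge3$. The main tool is a stability estimate that combines many Toom contours and can give a cost of higher order than their length.

## Introduction

The Kinetic Ising Model describes binarized spike trains by letting each neuron fire with a probability set by the previous state of the network, and it allows efficient reconstruction of the couplings [1]. Capone *et al.* [2] observed that the reconstruction fails when synaptic delays are spread over a range of values. They gave each synapse its own delay, and studied how the couplings inferred with the extended model depend on the time-bin $dt$. The choice of $dt$ has remained a concern in later work [3].

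The extension also changes the model as a dynamical system. With a common delay, reducing $dt$ only interleaves more independent copies of one small Markov chain. With distinct delays the copies interact, and a network of a few neurons holds of the order of $1/dt$ interacting bits in transit. One can therefore ask whether $dt\to0$ acts as a thermodynamic limit, which networks become ordered in that limit, and what time scale results.

Delays have long been unfolded into spatial dimensions [4, 5, 6]. Here the unfolding gives a noisy voting automaton, of the kind whose stability was proved by Toom [7], on a twisted torus. For $N$ neurons and $E$ synapses the torus has dimension $D=E-N$ and, for typical delays, side $L\asymp dt^{-1/D}$. The usual estimate, based on one Toom contour [7, 8, 9], gives lifetimes $\exp(cL)$. Its exponent $1/D$ vanishes as the network grows.

We show that the memory can be much longer than this. We prove a lower bound $\exp(cL^r)$, where $r$ is read off the wiring, and an upper bound that matches it when one threshold neuron is fed back through single-input relays. Together the two bounds decide which balanced networks with equal couplings have a long memory.

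## Results

We fix a strongly connected directed graph with $N$ neurons and $E$ synapses. Neuron $i$ has $k_i$ inputs, and $D=E-N=\sum_i(k_i-1)$. The unit of time is such that all delays $\delta_{ij}$ lie in $(0,1]$. We set $dt=1/n$, so that the delays measured in bins are $d_{ij}=\lceil n\delta_{ij}\rceil$. Given the past, the variables $S_i(t)\in\{0,1\}$ of bin $t\ge1$ are independent, with

$$
P(S_i(t)=1\mid\text{past})=\frac1{1+e^{-H_i(t)}},\qquad H_i(t)=J\Big(\sum_{j\to i}S_j(t-d_{ij})-\theta_i\Big).\tag{1}
$$

This is the model of [2] with equal couplings $J>0$ and constant fields $h_i=-J\theta_i$. The one-bin lag of the update is included in $d_{ij}$.

We call neuron $i$ a *relay* if $k_i\le2$ and an *integrator* if $k_i\ge3$. Throughout we assume

$$
\theta_i=k_i/2\ \text{ for relays},\qquad 1<\theta_i<k_i-1\ \text{ for integrators}.
$$

This includes all *balanced* networks, in which $\theta_i=k_i/2$ for every $i$.

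The state of the system is the content of the last $n$ bins. The *memory time* $\tau$ is the smallest $t/n$ such that, for any two initial states, the laws of the state at bin $t$ are within $1/4$ in total variation. It is thus the mixing time in physical units.

### When the memory is short

**Proposition 1.** *For $n\ge2$ we have $\tau\le C\log n$, with $C$ independent of $n$ and of the delays, in each of the following cases:*

*(a) all neurons are relays;*

*(b) $J\max_ik_i<4$;*

*(c) all delays are equal.*

### One integrator makes the memory long

For an integrator $i$ we define

$$
q_i^0=\lceil\theta_i\rceil-1,\qquad q_i^1=\lceil k_i-\theta_i\rceil-1 .
$$

For $\xi\in\{0,1\}$, $q_i^\xi$ is the largest number of inputs that can differ from $\xi$ while the field still strictly favours $\xi$. It lies between $1$ and $k_i-2$.

A *$\xi$-assembly* is a set $X$ of neurons, containing an integrator, in which every integrator $i$ receives at least $q_i^\xi$ synapses from $X$ and every relay receives at least one. The whole network is an example. With $i$ ranging over integrators, let

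$$
q^\xi=\min_iq_i^\xi,\qquad r^\xi=1+\min_{\xi\text{-assemblies }X}\ \sum_{i\in X}(q_i^\xi-1),
$$

and define the exponents

$$
\alpha_-=\frac{\min(r^0,r^1)}D>0,\qquad \alpha_+=1-\frac{\max(q^0,q^1)}D<1 .
$$

**Theorem 2.** *Suppose that the network has an integrator and that the delays have a bounded joint density on $(0,1]^E$. There is $J_0$, depending only on the graph and the thresholds, with the following property. For every $\eta>0$ there are $c,C,n_0>0$ such that, for each $n\ge n_0$, with probability at least $1-\eta$ over the delays,*

$$
c\,n^{\alpha_-}\le\log\tau\le C\,J\,n^{\alpha_+}\qquad\text{for all }J\ge J_0 .\tag{2}
$$

Proposition 1 and Theorem 2 classify the balanced networks of the form (1). With random delays, such a network has a stretched-exponential memory at strong coupling **if and only if some neuron has at least three inputs**. Every such network has logarithmic memory at weak coupling, so it has two distinct dynamical phases as $dt\to0$, although $N$ is fixed.

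The constants in (2) do not depend on $J$. The exponents are therefore unchanged if $J$ grows like $\log n$, the scaling needed to keep the rate of spontaneous spikes bounded as the bins shrink.

### The exact exponent for a single integrator

**Corollary 3.** *Suppose that one neuron has $k\ge3$ inputs and threshold $m-\frac12$, with $m$ an integer and $2\le m\le k-1$, and that every other neuron has one input. Then for fixed $J\ge J_0$, in the sense of Theorem 2,*

$$
\log\tau\asymp dt^{-\alpha},\qquad \alpha=\frac{\min(m-1,\,k-m)}{k-1}.\tag{3}
$$

Indeed $D=k-1$, $r^0=q^0=m-1$ and $r^1=q^1=k-m$. Since $q^0+q^1=D$, the two exponents coincide.

The simplest example is a star, with a hub reciprocally connected to $k$ relays. Every rational number in $(0,\frac12]$ is the exponent of some star. A balanced star with odd $k$ has $\log\tau\asymp dt^{-1/2}$ for all $k\ge3$. For $k=3$ the unfolded rule is Toom's north-east-centre vote, and the lower bound is essentially the classical one. For larger $k$ the torus is shorter, but the cost of losing the memory grows as $L^{(k-1)/2}$, and the two effects cancel.

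### Densely connected networks

The lower bound receives a contribution from every integrator of an assembly. This matters for randomly connected graphs such as those simulated in [2].

**Corollary 4.** *Let each ordered pair of distinct neurons be connected independently with a fixed probability $p_0\in(0,1]$, and take balanced thresholds. With probability tending to one as $N\to\infty$, the graph satisfies the hypotheses of Theorem 2 and $\alpha_-\ge\frac14-o(1)$.*

To see this, note that with probability tending to one the graph is strongly connected, all $k_i=(1+o(1))p_0N$, and every set $X$ spans at most $p_0|X|^2+o(N^2)$ synapses. The last two facts follow from Hoeffding's inequality and a union bound. An assembly spans at least $(\frac12-o(1))p_0N|X|$ synapses, and its size is at least a constant times $N$. Hence $|X|\ge(\frac12-o(1))N$ and $r^\xi\ge(\frac14-o(1))p_0N^2$, while $D=(1+o(1))p_0N^2$.

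For these graphs the one-contour exponent $1/D$ is of order $N^{-2}$. In applying (2), the graph is fixed before $dt$ tends to zero.

## Discussion

The dependence on $dt$ found in [2] concerns the values of the inferred couplings. We have shown that, once the delays are distributed, $dt$ also controls the long-time behaviour of the model, in a way determined by the wiring.

This bears on the use of a fitted model to generate data. In a balanced network the stationary mean activity is $1/2$ by symmetry. Under the hypotheses of Theorem 2, if the network starts from silence, every integrator has mean activity at most $1/4$ up to times $\exp(c\,dt^{-\alpha_-})$; see Eq. (7). Averages over shorter recordings describe one metastable state. The likelihood, which involves only transition probabilities, remains valid.

The closest earlier work on delays is by Dahmen, Hinrichsen and Kinzel [5], who mapped a stochastic binary variable with two coprime delays onto a two-dimensional space-time automaton and studied its critical behaviour. Ising networks with delayed interactions have recently been considered in [10, 11]. We are not aware of earlier results giving the classification above or the exponent (3) for general $k$ and $m$.

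On the side of cellular automata, Lemma 6 below is Toom's argument, in the spanning form of Berman and Simon [8] and Gács [9]. We prove the variant we need. Relays with two inputs make the update rule random even at infinite coupling. Stability for random rules is studied by Swart, Szabó and Toninelli [12, 13], who give sufficient conditions. Ponselet [14] bounded the probability of a block of errors, in two dimensions, by an exponential of its diameter. Growing a large droplet from errors placed on a thin skeleton is an idea of Fernández and Toom [15].

The new ingredient in our lower bound is an exchange procedure that maintains a large family of parallel paths while tracing a failure backwards in time. In the upper bound, we show that a skeleton of the appropriate dimension suffices even in the presence of opposing noise, with no logarithmic loss.

The work has several limitations. Outside Corollary 3 the two exponents generally differ, and we do not determine the true one. We do not treat unequal couplings or prove that there is a single critical coupling. The constants are not optimized, and the proofs need $n^{1/D}$ to be large, so that for large networks the asymptotic regime lies far beyond experimental time-bins. Finally, the results concern the Ising model (1), and we make no claim about the spiking networks to which it is fitted.

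## Materials and Methods

A *site* is a pair $(i,t)$, and its inputs are the sites $(j,t-d_{ij})$. We write $\|\cdot\|$ for the maximum norm.

### Proof of Proposition 1

Drive two copies of the system with the same uniform variable at each site, a neuron firing when the variable is below its firing probability. The probability that the copies differ at $(i,t)$ is at most $\lambda_i$ times the largest such probability among its inputs. Here $\lambda_i$ is $k_i$ times the largest change of the firing probability caused by one input.

For a relay $\lambda_i=\tanh(k_iJ/4)$, and in general $\lambda_i\le k_iJ/4$. In cases (a) and (b), therefore, $\lambda=\max_i\lambda_i<1$, and the copies differ at $(i,t)$ with probability at most $\lambda^{t/n}$. A union bound over the $Nn$ sites of the state gives the claim.

In case (c), with common delay $d\le n$, the residue classes of bins modulo $d$ evolve as separate chains on $\{0,1\}^N$. In each of them the two copies merge at every update with probability bounded below. The same union bound applies. ∎

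The remaining subsections prove Theorem 2, with $n$ large.

### Unfolding the delays

For a synapse $e$ from $j$ to $i$ set $\partial\mathbf 1_e=\mathbf 1_j-\mathbf 1_i$, and extend $\partial$ linearly to $\mathbb Z^E$. Its kernel $Z$ is the lattice of cycles, of rank $D+1$. Fix a *root* site $(i_0,t_0)$ and let

$$
\mathcal X=\{x\in\mathbb Z^E:\ \partial x=\mathbf 1_i-\mathbf 1_{i_0}\text{ for some }i\}.
$$

The point $x$ *represents* the site $(i,t_0-d\cdot x)$. Its input through $e$ is represented by $x+\mathbf 1_e$, so coordinates increase towards the past. Points inherit the attributes of the sites they represent.

We call the delays *$L$-free* if no $z\in Z$ with $0<\|z\|\le L$ satisfies $d\cdot z=0$. In that case distinct points at distance at most $L$ represent distinct sites.

**Lemma 5.** *For $1\le L\le n$, the delays are $L$-free with probability at least $1-CL^D/n$.*

*Proof.* It suffices to consider vectors $z$ whose coordinates have greatest common divisor one. Let $a=\|z\|=|z_e|$. The equation $d\cdot z=0$ determines $d_e$ from the other delays, and imposes on them a congruence that holds for a fraction $1/a$ of their residues modulo $a$. It thus has at most $(2n)^{E-1}/a$ solutions in $\{1,\dots,n\}^E$, each of probability at most $Cn^{-E}$.

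At most $(2a+1)^{D+1}$ vectors of $Z$ have norm at most $a$. Summing $C/(n\|z\|)$ over dyadic ranges of $\|z\|$ gives the bound. ∎

From now on the delays are fixed and $L$-free, with $L=\lfloor c_\eta n^{1/D}\rfloor$ and $c_\eta$ small enough that this has probability at least $1-\eta$.

### Faults and steps

Fix $\xi\in\{0,1\}$ and drop it from $q_i^\xi$, $q^\xi$ and $r^\xi$. A site is *wrong* if its value differs from $\xi$. We generate the dynamics from independent variables attached to all sites with $t\in\mathbb Z$.

Each relay site has a *pointer* to a uniformly chosen input. Rule (1) for a relay amounts to copying that input and flipping it with probability $1/(1+e^{k_iJ/2})$.

Each site is *clamped* with probability $p=\frac12e^{-NJ}$, and has a uniform variable $u\in[0,1]$. Let $P_w\le1-p$ be its probability of being wrong, given its inputs and its pointer, if any. At positive times, we make the site wrong exactly when it is not clamped and $u\le P_w/(1-p)$.

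There is $c_1>0$ such that $P_w\le e^{-c_1J}$ for an integrator with at most $q_i$ wrong inputs, and for a relay whose pointed input is not wrong. We call a site an *error* if $u\le2e^{-c_1J}$.

Pointers can lead through arbitrarily many relays, so we cut long sequences of them. Fix an integer $K\ge2$. A *chain* is a sequence of $K$ relay sites, each pointing to the next. By strong connectivity a backward random walk on the graph reaches an integrator, with an exponential tail. Hence the expected number of chains ending at a given site is at most $C\rho^K$, with $\rho<1$ and $C$ independent of $K$. In particular, almost surely only finitely many sites lead by pointers to any given site.

We can therefore define recursively a *cut* as the last site of a chain whose other sites are not cuts. Every chain contains a cut. Chains that define distinct cuts are disjoint: after meeting they would continue together, and the first to end would place a cut inside the other. Disjoint chains involve independent pointers, so $f$ given sites are all cuts with probability at most $(C\rho^K)^f$.

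A *fault* is an error or a cut. Faults are independent of the clamps, and for every finite set $W$ of sites

$$
P(\text{all sites of }W\text{ are faults})\le\epsilon^{|W|},\qquad \epsilon=2e^{-c_1J}+C\rho^K.\tag{4}
$$

Put $\Delta=(2K+1)^E$. The estimates below require

$$
\epsilon\le\Delta^{-C_0}\tag{5}
$$

for a large constant $C_0$ that depends only on $N$ and $E$. Since $\Delta$ is polynomial in $K$, we can choose first $K$ and then $J_0$ so that (5) holds for all $J\ge J_0$.

Let $G$ be the set of synapses ending on integrators; by the synapses of a neuron we mean its incoming ones. The *level* of a point is $\Lambda(x)=\sum_{g\in G}x_g$. A *node* is a point representing an integrator site or a fault.

A wrong node at positive time that is not a fault belongs to an integrator $i$ and has at least $q_i+1$ wrong inputs. Move to one of them, through $g\in G$, and follow pointers until the first node is reached. We call this a *step through $g$*. It uses at most $K$ synapses, increases $x_g$ by one, and leaves the other coordinates in $G$ unchanged. It ends at a wrong node, provided the wrong sites visited have positive times, as they will in both applications. No steps start from faults.

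Two points are *adjacent* if they differ by at most $1$ in each coordinate of $G$ and by at most $K$ in the others. At most $\Delta^{2s}$ connected sets of size $s$ contain a given point. A *witness* is a finite connected subset of $\mathcal X$ in which the fraction of faults is at least $\gamma=1/(E+1)$.

### Witnesses

A set $I\subset G$ is *light* if it contains at most $q_i-1$ synapses of each integrator $i$. For any $g\in G$, a wrong node that is not a fault then has a step avoiding $I\cup\{g\}$.

Fix a light $I$, a wrong node $x$ and an integer $\ell\ge1$. Let $\Gamma$ be the graph formed by all paths of at most $\ell$ steps from $x$ that avoid $I$. The *depth* of a node $y$ is $\Lambda(y)-\Lambda(x)$, and $\Gamma_j$ is the part of $\Gamma$ of depth at least $j$. We consider the components of $\Gamma_j$, ignoring the direction of the steps. The *top* of a component consists of its nodes of depth $j$. A component is *anchored* if it reaches depth $\ell$.

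For $j<\ell$, a component either is a single fault or has no fault in its top. In the second case, removing the top leaves components of $\Gamma_{j+1}$, its *children*. A *fork* is the pair of endpoints of two steps from one top node. The ends of a fork are adjacent, and the forks join the children into a connected graph.

**Lemma 6.** *Any two top nodes, possibly equal, of a component that is not anchored lie in a witness contained in that component.*

*Proof.* Choose top nodes $v^g$, $g\in G$, called *poles*. Define their span as $a=\Lambda-\sum_g(v^g)_g$, where $\Lambda$ is their common level. We claim that the component contains a connected set $T$ that includes all the poles and satisfies

$$
\#\{\text{non-faults in }T\}\le E(f-1-a),\tag{6}
$$

where $f$ is the number of faults in $T$. We use induction, starting from the deepest components. For a single fault, $f=1$ and $a=0$.

Otherwise, move each $v^g$ by a step avoiding $I\cup\{g\}$, to a node $y^g$. The family $(y^g)$ has span $a+1$. Take a minimal tree of children, joined by forks, that contains all the $y^g$. Suppose it has $s$ children and $s-1$ forks. In each of these children let the pole of index $g$ be $y^g$, if the child contains it. If not, let it be the end in that child of the first fork on the way to $y^g$.

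For each $g$, the new poles consist of $y^g$ and one end of every fork. By minimality each fork has some $y^g$ on either side, so both of its ends are poles. A family chosen from the two ends of one fork has span at least $-1$, because each end exceeds their common origin by one unit in a single coordinate of $G$. The spans of the $s$ children therefore sum to at least $a+1-(s-1)$.

Let $T$ consist of the $v^g$ and of the $s$ disjoint sets given by the induction. It is connected, and its number of non-faults is at most

$$
E+E\big(f-s-(a+2-s)\big)=E(f-1-a).
$$

This proves (6).

Given two top nodes, let $v^g$ be the one with the smaller coordinate $g$. Their levels are equal, so ties can be broken in such a way that both nodes are used. Then $a\ge0$, and (6) gives $|T|\le(E+1)f$. ∎

We call a point *$I$-explained* if it lies in a witness that stays within distance $L/4$ of it and on which the coordinates in $I$ are constant. This property depends only on the faults and on the site represented.

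**Lemma 7.** *Let $e\in G$, and let $A\subset\mathcal X$ be a fixed nonempty set of diameter at most $L/2$ whose points have distinct projections on the coordinates $I\cup\{e\}$. Then all points of $A$ are $I$-explained with probability at most $\epsilon^{\gamma|A|/10}$.*

*Proof.* We use a Vitali selection. Give each $x\in A$ a witness $T_x$. Select a remaining point $x$ with the largest witness. Remove all points that have the same $I$-coordinates and whose coordinate $e$ is within $2(|T_x|-1)$ of $x_e$. Repeat until no point remains.

Each selection removes at most $4|T_x|$ points. The selected witnesses are disjoint, and their total size $s$ is at least $|A|/4$. Their union has diameter at most $L$, so its points represent distinct sites.

For given $s$ there are at most $2^{4s}$ choices of the selected points, $2^s$ of the sizes, $\Delta^{2s}$ of the shapes and $2^s$ of the positions of the faults. By (4) and (5), the probability is at most

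$$
\sum_{s\ge|A|/4}(64\Delta^2\epsilon^\gamma)^s\le\epsilon^{\gamma|A|/10}.\qquad∎
$$

### Lower bound on the memory time

Start from the state identically equal to $\xi$, so that all wrong sites have positive times. Take as root a site $(i_0,t_0)$ of an integrator. We prove

$$
P(S_{i_0}(t_0)\ne\xi)\le\epsilon^{\gamma/10}+Ce^{-cL}+2\,t_0^E\,e^{-cL^r}.\tag{7}
$$

Let $\ell=\lfloor L/(4K)\rfloor$. A wrong node is *$I$-deep* if it starts a path of $\ell$ steps avoiding $I$. For light $I$, Lemma 6 shows that a wrong node which is not $I$-deep is $I$-explained. We shall turn one deep node into a large family of deep nodes, and then move this family into the past without letting it become small.

**Trees.** A *tree* with no branchings is a single point. A tree with *branchings* $(e_1,b_1),\dots,(e_h,b_h)$ is a union of $b_1$ trees with branchings $(e_2,b_2),\dots,(e_h,b_h)$, on each of which $x_{e_1}$ is constant, the $b_1$ constants being distinct. It has $\prod_jb_j$ points, with distinct projections on $\{e_1,\dots,e_h\}$.

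We use two operations. If the points are given $s$ colours, there is a subtree of one colour with branching numbers $\lceil b_j/s\rceil$, by induction on $h$ and the pigeonhole principle. Also, any branching can be deleted, by keeping a single subtree wherever that branching occurs.

**The exchange procedure.** We keep the synapses of $G$ in an ordered list. The list defines a light set $I$, made of the first $q_i-1$ synapses of each integrator $i$. A synapse $g\in G$ is *admissible* if some closed directed walk avoids $I$ and has $g$ as the last in the list among its synapses in $G$.

Partition $\mathbb Z^E$ into a grid of cubes of side $K\ell$. A *stage* consists of a list and of a tree $A$ of $I$-deep nodes inside one cube, whose branching coordinates are distinct elements of $I$. Fix any initial list. If the origin is $I$-deep, then $A=\{0\}$ gives stage $0$. Set $w=\lfloor\ell/(2NE)\rfloor$ and $\kappa=E\,2^{E+1}$. From a given stage we proceed as follows.

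1. From each $x\in A$ take a path of $\ell$ steps avoiding $I$. All its nodes except possibly the last belong to integrators. Every block of $N$ steps among the first $\ell-1$ therefore contains a closed walk, and hence a step through an admissible synapse. Some admissible $g$ is used at least $w$ times. Colouring $x$ by this $g$, pass to a subtree on which $g$ is the same.

2. Replace each remaining $x$ by the endpoints of $w$ of its steps through $g$. These have the $I$-coordinates of $x$ and distinct coordinates $g$. Since $g\notin I$, this appends a branching $(g,w)$.

3. Move $g$ to the front of the list. The new light set is $I'=(I\cup\{g\})\setminus\{e\}$, where $e\in I\cup\{g\}$ ends on the same neuron $i$ as $g$. If $q_i=1$, then $e=g$.

4. Colour each point by its cube, which is one of $2^E$, and by whether it is $I'$-deep. Pass to a subtree of one colour. If its points are $I'$-deep, delete the branching with coordinate $e$, if there is one. This gives the next stage. Otherwise, stop.

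Each round divides the surviving branching numbers by at most $\kappa$. At stage $j$ all points have nonnegative coordinates and level at least $j$. Wrong points satisfy $d\cdot x<t_0$, so the procedure must stop, and all its points lie in $[0,t_0)^E$.

**The cost of stopping.** Suppose the procedure stops from a stage with $|A|=s$, in a given cube. Then $s$ paths of $\ell$ steps from that cube contain at least $sw/\kappa^E$ points that are $I'$-explained and have distinct projections on $I'\cup\{e\}=I\cup\{g\}$. These points form a set of diameter at most $2K\ell\le L/2$.

We sum Lemma 7 over all candidate paths, subsets of their points, and pairs $(I',e)$. By (5), the probability is at most

$$
E2^E\,(K\ell)^{Es}\,(2\Delta)^{s\ell}\,\epsilon^{\gamma sw/(10\kappa^E)}\le e^{-s\ell}.\tag{8}
$$

**The tree stays large.** Let $M=E!$. We claim that at every stage $j\ge M$,

$$
|A|\ge(w/\kappa^M)^{r-1}.\tag{9}
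$$

Two of the stages $j-M,\dots,j$, say $j_1<j_2$, have the same list. Let $U$ be the set of synapses moved to the front between them. Then $U$ is an initial segment of the list at stage $j_2$, hence at stage $j_1$, and hence at every stage in between.

For each move in this interval, consider the closed walk that made the moved synapse admissible. Its other synapses in $G$ preceded the moved one, so all of them belong to $U$. Let $X$ be the set of neurons on these walks. It contains an integrator, each of its relays has an input from $X$, and each synapse of $U$ comes from $X$.

Every integrator $i\in X$ has a synapse in $U$. When that synapse was moved it was not in $I$, so at least $q_i-1$ other synapses of $i$ preceded it. These also belong to $U$. Thus $i$ has at least $q_i$ synapses in $U$, and $X$ is an assembly.

It follows that, at stage $j$, the first $q_i-1$ synapses of every integrator $i\in X$ were all moved after stage $j_1$. Each has remained in $I$ since its last move, because a synapse can enter $I$ only by being moved. Its branching is therefore still present, with branching number at least $w/\kappa^M$. There are at least $r-1$ such synapses, which proves (9).

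**Conclusion.** If the origin is wrong but not $I$-deep, it is $I$-explained, which has probability at most $\epsilon^{\gamma/10}$. A stop before stage $M$ occurs in one of at most $M^E$ cubes, and has probability at most $Ce^{-\ell}$ by (8). A later stop occurs in one of at most $t_0^E$ cubes, with $s\ge c\ell^{r-1}$ by (9). Summing (8) proves (7).

By (5), the right side of (7) is at most $1/4$ for all $t_0\le\exp(c'L^r)$. Applying this for both values of $\xi$, we find that the laws started from the two constant states remain at distance at least $1/2$ for $\exp(c'L^{\min(r^0,r^1)})$ bins. This is the lower bound in (2). ∎

### Upper bound on the memory time

We drive two copies, started from arbitrary states, with the same variables. We show that they merge within $2ELn$ bins with probability at least $\exp(-CJL^{D-q})$. The method is to clamp the sites near the low-dimensional faces of a cone, which drives most of its interior to $\xi$.

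**The cone.** Fix a root, and let $B=\{x\in\mathcal X:\|x\|\le L/2\}$. Assume that $B$ represents only positive times. Put $\mu=1/(8E^2)$ and define the *slacks*

$$
\sigma_g(x)=2\mu\Lambda(x)-x_g,\qquad g\in G .
$$

The *cone* is the set where all slacks are nonnegative. Summing them shows that $0\le\sigma_g\le-\Lambda$ on the cone.

For $x$ in the cone, let $F(x)$ consist of the $q_i$ synapses of smallest slack of each integrator $i$, with ties broken by a fixed rule. Let

$$
R(x)=\Big\lfloor\tfrac12\min_{g\in G\setminus F(x)}\sigma_g(x)\Big\rfloor .
$$

A point $x\in B$ of the cone is *obstructed* if $R(x)=0$, or if it lies in a connected subset of $B$ of size at least $R(x)$ in which the fraction of faults is at least $\gamma\mu/3$. By (4) and (5), this has probability at most $2^{1-R(x)}$.

If $R(x)=R$, then $q+1$ synapses of one integrator have slack between $0$ and $2R+2$. These slacks are linearly independent on $Z$. To check this, take a simple directed cycle $z^g$ through each of the synapses. Each cycle enters the integrator once, so

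$$
-\sigma_{g'}(z^g)=\mathbf 1_{g=g'}-2\mu\Lambda(z^g).
$$

This matrix is the identity minus a rank-one matrix of trace at most $1/4$, and is invertible.

Since $\mathcal X$ consists of $N$ translates of $Z$, at most $C(R+1)^{q+1}L^{D-q}$ points of the cone in $B$ have $R(x)=R$. Summing over $R$ gives

$$
\mathbb E\,\#\{\text{obstructed points}\}\le CL^{D-q}.\tag{10}
$$

**Lemma 8.** *If all obstructed points are clamped, then in either copy every wrong node $x$ of the cone with $\|x\|\le L/(8EK)$ is $\emptyset$-explained.*

*Proof.* Build $\Gamma$ from $x$ with $I=\emptyset$ and $\ell=1-\Lambda(x)$. It stays within distance $L/4$ of $x$, and so inside $B$. By Lemma 6 it suffices to show that $\Gamma$ is not anchored. Suppose it is. Call a node of depth $j$ anchored if its component in $\Gamma_j$ is.

Let $v$ be an anchored node of the cone. It is wrong, hence not obstructed, and $R=R(v)\ge1$. Also $R\le-\Lambda(v)$, so the next $R$ depths are all less than $\ell$. We construct anchored nodes $v_0=v,v_1,\dots,v_R$ at successive depths.

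The node $v_j$ is not a fault, so it has a step avoiding $F(v)$, ending at some $y_j$. If $y_j$ is anchored, set $v_{j+1}=y_j$ and $T_j=\emptyset$.

If it is not, consider the children of the component of $v_j$. Take a shortest sequence of children, joined by forks, from the one containing $y_j$ to an anchored one. Let $v_{j+1}$ be the anchored end of the last fork. In each preceding child, Lemma 6 joins the nodes of entry and exit by a witness. The union $T_j$ of these disjoint witnesses is a witness that contains $y_j$ and is adjacent to $v_{j+1}$.

In both cases, $y_j$ and $v_{j+1}$ have the same level and differ by at most $|T_j|$ in each coordinate of $G$. The sets $T_j$ are disjoint, because $T_j$ lies outside the component of $v_{j+1}$ and all later ones lie inside it.

Put $s=\sum_j|T_j|$. The nodes $v_j$ and the sets $T_j$ together form a connected set, of size between $R$ and $2R+s$, with at least $\gamma s$ faults. If $s\ge\mu R$, this would make $v$ obstructed. Hence $s<\mu R$.

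From $v$ to $v_R$, each slack with $g\in F(v)$ therefore increases by at least $2\mu R-s>0$. Each other slack starts from at least $2R$ and decreases by at most $R+s<2R$. So $v_R$ is again an anchored node of the cone, at a strictly higher level. This can be repeated indefinitely, contradicting $\Lambda\le0$ on the cone. ∎

**Covering a window of time.** Summing one simple directed cycle through each synapse gives $\omega\in Z$ with $1\le\omega_e\le E$, so that $\sigma_g(-\omega)\ge3/4$. Let $b=\lfloor L/(16E^2K)\rfloor$. Every point within distance $b/2$ of $-b\omega$ lies in the cone and has norm at most $L/(8EK)$.

Let $Y=\{d\cdot z:z\in Z,\ \|z\|\le b/8\}$. Because the delays are $L$-free, $|Y|\ge cL^{D+1}$. Also $Y\subset[-ELn,ELn]$.

We apply Ruzsa's covering argument [16] to the window $\mathcal W=(ELn,2ELn]$. Choose a maximal set of times $t\in\mathcal W$ for which the translates $t+Y$ are disjoint. It has at most $CLn/|Y|\le Cn/L^D\le C'$ elements. By maximality, the sets $t+Y-Y$ cover $\mathcal W$.

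For each neuron $i$, a simple path gives a point $x^i\in\mathcal X\cap\{0,1\}^E$ belonging to $i$. For each $i$ and each chosen $t$, take the root time for which $-b\omega+x^i$ represents $(i,t)$. The set $B$ then represents only positive times. All sites of neuron $i$ with times in $t+Y-Y$ are represented within distance $1+b/4\le b/2$ of $-b\omega$.

Let $\mathcal O$ be the set of sites that are obstructed for at least one of these boundedly many roots. It depends only on the faults. By (10), $|\mathcal O|\le CL^{D-q}$ with probability at least $3/4$. If all of $\mathcal O$ is clamped, Lemma 8 shows that every node with time in $\mathcal W$ that is wrong in either copy is $\emptyset$-explained.

**Merging of the copies.** Suppose that $\mathcal O$ is clamped and that the copies differ at a site in the last $n$ bins of $\mathcal W$. They then differ at one of its inputs, namely the pointed one in the case of a relay. Follow such disagreements backwards through $\lfloor L/2\rfloor$ synapses. The path stays in $\mathcal W$, and each of its sites is wrong in one of the copies.

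Any $K$ consecutive sites of the path include a node. Its first $s=\lfloor L/(2K)\rfloor$ nodes thus form one of at most $Nn\Delta^s$ possible sequences, and all of them are $\emptyset$-explained. At least half of these nodes are faults, or at least half belong to integrators. In the second case at least $s/(3E)$ of them are left through the same synapse $e\in G$, and so have distinct coordinates $e$.

The existence of a sequence with either property is an event that depends only on the faults. By (4), (5) and Lemma 7, its probability is at most

$$
Nn\,(2\Delta)^s\big(\epsilon^{s/2}+E\,\epsilon^{\gamma s/(30E)}\big)\le\tfrac14 .
$$

With probability at least $1/2$, then, no such sequence exists and $|\mathcal O|\le CL^{D-q}$. The clamps are independent of the faults, so the two states coincide at bin $2ELn$ with probability at least

$$
\tfrac12\,p^{\,CL^{D-q}}\ge\exp(-C'JL^{D-q}).
$$

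This bound is uniform in the initial states, and the event of merging depends only on variables up to bin $2ELn$. Repeating the attempt on successive intervals gives $\tau\le CL\exp(C'JL^{D-q})$. Since $D-q\ge1$, the prefactor can be absorbed in the exponential. Choosing the value of $\xi$ with the larger $q^\xi$ gives the upper bound in (2). ∎
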